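# Chaos and Self-Correction of the Deterministic Brenier Filter on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the long-time motion of particles in a nonlinear filter that carries each posterior to the next by the Brenier optimal transport (OT) map, without weights, resampling or added noise. The signal is any Markov chain on the torus $\mathbb T^n$, $n\ge2$, with a smooth positive transition density. It is observed through a smooth sensor in Gaussian noise.

For an explicit dense class of infinite-dimensional sensors, we prove that the particle flow has a positive Lyapunov exponent, and that any $N$ distinct particles converge in law, exponentially fast, to an independent sample from the posterior. Small nonanticipating errors in the maps, of $C^1$ size $\varepsilon$, leave a long-time error of at most $N^{-1/2}+C\varepsilon^c$. For an open dense set of $\ell^2$-valued sensors, which includes finite-dimensional ones, we prove chaos and exponential convergence of every square-integrable particle density to the posterior.

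Knothe–Rosenblatt maps behave in the opposite way: they never forget the initial ensemble, and arbitrarily small errors can collapse it to a point. Finally, for an explicit weakly observed random walk with stochastically propagated particles, the Brenier filter is pathwise stable for $n\le3$ and chaotic for $n\ge5$.

## 1. Introduction

The subject of this paper is what happens to an ensemble that is moved by optimal transport many times in succession. Consider a hidden state on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and its observations,
$$X_t\sim a(\cdot\mid X_{t-1}),\qquad X_0\sim\pi_0,\qquad Y_t=H(X_t)+W_t. \tag{1}$$
The filtering problem asks for the posterior $\pi_t=\mathbb P(X_t\in\cdot\mid Y_1,\dots,Y_t)$.

Transport filters represent $\pi_t$ by equally weighted particles and update them with a map. Many maps give the correct posterior. Al-Jarrah, Jin, Hosseini and Taghvaei [1] select the Brenier map. They identify this choice as the main difference from the Knothe–Rosenblatt (KR) method of Spantini, Baptista and Marzouk [2]. Exact maps of either kind send exact samples to exact samples, so consistency does not distinguish them.

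We ask what each choice does to an ensemble that is wrong, either initially or because the maps are inexact. To separate the effect of the map from that of injected noise, we use the deterministic time stepping of Taghvaei and Mehta [3]:
$$X_t^i=T_t(X_{t-1}^i),\qquad T_t=\text{the Brenier map from }\pi_{t-1}\text{ to }\pi_t. \tag{2}$$
This map solves the conditional Monge problem of [1] when the reference sample is drawn from the previous posterior.

Each step of (2) moves the particles as little as possible. However, Brenier maps composed around a loop of distributions do not return the particles to their starting points, and the observations keep driving the posterior around such loops.

The paper makes two contributions.

1. Under the assumptions of Sec. 2, this effect makes (2) chaotic and exponentially mixing. The ensemble then forgets both its initialization and past errors in the maps (Theorems 2.5 and 2.6).
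2. We compare this behavior with KR maps, for which self-correction fails (Prop. 2.7), and with the stochastic propagation used in [1], for which chaos depends on the dimension in an explicit model (Prop. 2.8).

## 2. OT methodology

### 2.1 Exact filter

Let $\mathcal D$ be the set of smooth positive probability densities on $\mathbb T^n$, with the $C^\infty$ topology. The uniform density is written $1$, and $|x-x'|$ is the distance on the torus. We assume throughout that:

- $\pi_0\in\mathcal D$, and $a$ is smooth and positive on $\mathbb T^n\times\mathbb T^n$;
- the *sensor* $H$ belongs to $C^\infty(\mathbb T^n;\ell^2)$;
- all coordinates of all $W_t$ are independent standard Gaussians, independent of the signal.

A sensor with values in $\mathbb R^m$ is one whose remaining coordinates vanish. The noise level is absorbed into $H$. With $\mathcal Ap=\int a(\cdot\mid x)p(x)\,dx$, Bayes' rule reads
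$$\pi_t\ \propto\ (\mathcal A\pi_{t-1})\exp\big(\langle Y_t,H\rangle-\tfrac12|H|^2\big). \tag{3}$$
Constants $C,c>0$ and $\theta\in(0,1)$ may depend on the model and may change from line to line.

### 2.2 Filtering with transport maps

For $p,q\in\mathcal D$, let $T_{p,q}$ be the Brenier map from $p$ to $q$. Put $T_t=T_{\pi_{t-1},\pi_t}$ and $\Phi_t=T_t\circ\dots\circ T_1$. In the two best understood cases, $\Phi_t$ does not mix.

**Example 2.1 (One dimension).** On the circle, Brenier maps preserve cyclic order. The posterior mass between two particles is therefore constant in time.

**Example 2.2 (Gaussian).** For a linear Gaussian model on $\mathbb R^n$, the maps are affine. Each particle keeps its Mahalanobis distance from the posterior mean.

We also consider the inexact filter
$$X_t^i=\widehat T_t(X^i_{t-1}),\qquad \widehat T_t=(\mathrm{id}+e_t)\circ T_t. \tag{4}$$
The errors $e_t$ are smooth vector fields and are *nonanticipating*. This means that they may depend arbitrarily on $Y_1,\dots,Y_t$, on the ensemble up to time $t-1$, and on auxiliary randomness independent of (1).

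As in [1], we compare $\pi_t^N=\frac1N\sum_i\delta_{X^i_t}$ with $\pi_t$ in the metric
$$d(\mu,\nu)=\sup_g\big(\mathbb E|\mu(g)-\nu(g)|^2\big)^{1/2},$$
where $g$ ranges over the $1$-Lipschitz functions bounded by one.

### 2.3 Complete sensors

Let $(\psi_k)_{k\in\mathbb Z^n\setminus0}$ be the real orthonormal Fourier basis of the mean-zero functions, and set
$$\beta_k=\sup_{p\in\mathcal D}\Big|\int\psi_k\log\mathcal Ap\Big|.$$
The functions $\log\mathcal Ap$ are uniformly bounded in every $C^r$, so $\beta_k$ decays faster than any power of $|k|$.

**Definition 2.3.** A sensor is *complete* if, after reordering its coordinates, $H=(H_0,(\lambda_k\psi_k)_k)$, where $H_0$ is any sensor, every $\lambda_k$ is nonzero, and $\sum_k\beta_k/|\lambda_k|<\infty$.

**Example 2.4 (Tracking an object in an image).** Suppose that one observes the image $u\mapsto f(u-X_t)$ on $\mathbb T^n$ in white noise. Let $a$ be real-analytic, and let $f$ be smooth with $|\hat f(k)|\ge ce^{-\sqrt{|k|}}$. Then $\beta_k$ decays exponentially. In suitably rotated Fourier coordinates, the sensor is complete at every noise level.

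**Theorem 2.5.** *Let $n\ge2$ and let $H$ be complete. There are constants $b,c,C,\varepsilon_0>0$ and a probability measure $\mathfrak m$ on $\mathcal D$ with the following properties. For distinct initial points $X_0^1,\dots,X_0^N$, $N\ge2$, write*
$$\mathcal E_0=\frac1{N(N-1)}\sum_{i\ne j}|X^i_0-X^j_0|^{-b}.$$

*(i) Chaos. For every $x$ and every $v\neq0$, almost surely,*
$$\liminf_{t\to\infty} t^{-1}\log|D\Phi_t(x)v|\ge c.$$

*(ii) Convergence to an exact sample. Under (2), there are $C_N,c_N>0$ such that*
$$\big\|\mathrm{Law}(\pi_t,X_t,X_t^1,\dots,X_t^N)-\mathfrak m(dp)\,p^{\otimes(N+1)}\big\|_{TV}\le C_N\,\mathcal E_0\,e^{-c_Nt}.$$

*(iii) Self-correction. Under (4), if $\|e_t\|_{C^1}\le\varepsilon\le\varepsilon_0$ for all $t$, then for all $N\ge 2$ and all $t$,*
$$d(\pi_t^N,\pi_t)\le N^{-1/2}+C\varepsilon^{c}+C\mathcal E_0^{1/2}e^{-ct}.$$

*Proof sketch.* Short loops of Brenier maps generate a dense set of incompressible motions, and a complete sensor follows any loop approximately with positive probability. This inserts independent rotation-invariant factors into the Jacobian, which forces it to expand. Expansion keeps the particles apart, and Harris' theorem applies. See Appendices B.1–B.4. ∎

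In (ii), the particles are deterministic functions of the whole observation record. Given only the current posterior, they and the true state are asymptotically independent draws from it. In particular, the ensemble and the truth become exchangeable at every fixed $N$.

### 2.4 Generic sensors

Chaos and mixing survive perturbation of the sensor, including truncation to finitely many coordinates.

**Theorem 2.6.** *Let $n\ge2$. For every smooth positive kernel $a$, there is an open dense set $\mathcal O\subset C^\infty(\mathbb T^n;\ell^2)$ containing all complete sensors, such that each $H\in\mathcal O$ has the following properties.*

*(i) The conclusion of Theorem 2.5(i) holds for some $c>0$.*

*(ii) There are $r\ge1$ and $\varepsilon_0,c,C>0$ such that, if $\|e_t\|_{C^r}\le\varepsilon\le\varepsilon_0$ for all $t$, then for every probability density $\nu_0\in L^2$, the density $\nu_t=(\widehat T_t\circ\dots\circ\widehat T_1)_\#\nu_0$ satisfies*
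$$\big(\mathbb E\,\mathcal W_1(\nu_t,\pi_t)^2\big)^{1/2}\le C\|\nu_0\|_{L^2}\,e^{-ct}+C\varepsilon\qquad\text{for all }t,$$
*where $\mathcal W_1$ is the Wasserstein distance.*

*Moreover, every $\mathbb R^m$-valued sensor can be brought into $\mathcal O$ by appending finitely many arbitrarily weak coordinates.*

*Proof sketch.* For a complete sensor, a fixed number of steps contracts a negative Sobolev norm on average. This finite-time inequality is an open condition. See Appendix B.5. ∎

### 2.5 Comparison with Knothe–Rosenblatt maps

Let $R_p(x)_k=\int_0^{x_k}p(u\mid x_1,\dots,x_{k-1})\,du$. This is a diffeomorphism of $\mathbb T^n$ that pushes $p$ to $1$. The KR map from $p$ to $q$ is $R_q^{-1}\circ R_p$.

**Proposition 2.7.** *Take any model as in Sec. 2.1, and use KR maps in place of $T_t$.*

*(i) With exact maps, $R_{\pi_t}(X^i_t)$ is constant in $t$.*

*(ii) For every $r$ and every $\varepsilon>0$, there are nonanticipating errors, not depending on the particles, with $\|e_t\|_{C^r}\le\varepsilon$ and the following effect. For almost every initial ensemble,*
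$$\max_{i,j}|X_t^i-X_t^j|\to0\ \text{ in probability},\qquad \liminf_{t\to\infty} d(\pi_t^N,\pi_t)\ge c,$$
*where $c>0$ does not depend on $N$, $r$ or $\varepsilon$.*

The proof is in Appendix B.6. Thus the same class of errors is harmless for Brenier maps and can be fatal for KR maps.

### 2.6 Stochastic propagation

The algorithm of [1] simulates the signal noise and then applies the Brenier map from $\mathcal A\pi_{t-1}$ to $\pi_t$. The noise now supplies the mixing, but the stability of individual trajectories is still in question.

Consider the random walk $X_t=X_{t-1}+V_t$, where $V_t$ has a smooth positive density and $\pi_0=1$. Use the sensor $\delta H$, where $H$ consists of the pairs $c_k(\cos2\pi k\cdot x,\sin2\pi k\cdot x)$ with

- $c_k^2=2$ for each of the $n$ coordinate vectors $k$;
- $c_k^2=n^22^{-n}$ for each $k\in\{\pm1\}^n$.

**Proposition 2.8.** *In this model, let $X_t^1=T_{\mathcal A\pi_{t-1},\pi_t}(X^1_{t-1}+V^1_t)$, where the $V_t^1$ are independent copies of $V_t$. For $v\ne0$, almost surely every limit point of $t^{-1}\log|(\partial X^1_t/\partial X^1_0)v|$ equals*
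$$\tfrac12(n-4)\,\delta^2+O(\delta^3).$$
*For small $\delta>0$, the exponent is therefore negative if $n\le3$ and positive if $n\ge5$.*

The proof is in Appendix B.7.

## 3. Comparison with earlier work

The error bounds of [1] concern a single conditioning step. Their extension to filtering in [4] draws independent particles afresh at each step. Quantitative propagation of chaos for transport ensemble filters is studied in [5]. To our knowledge, neither chaos nor mixing had been established for compositions of Brenier maps.

The geometry behind Lemma B.1 is known. The divergence-free part of the bracket of two gradient fields gives the curvature of Wasserstein space [6, 7]. Abdelgalil and Georgiou [8] study the resulting holonomy for Gaussian distributions.

The probabilistic methods come from the theory of random flows.

- Passing from Lyapunov exponents to two-point ergodicity and mixing follows [9–12]. Minorization by a submersion is used in [12].
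- The spherical identity in Lemma B.4 underlies Furstenberg's theorem [13].
- Contraction in negative Sobolev norms is an idea of [14, 15].
- Proving a property for a diffuse law and then using openness follows Potrie [16].
- The threshold $n=4$ is the one found by Le Jan [17] for isotropic potential flows.

These works do not treat filters. Here the flow is produced by the Monge–Ampère equation, it is driven by the infinite-dimensional posterior, and its incompressible motion arises only from loops.

## 4. Concluding remarks and limitations

For the models above, the choice of transport map decides whether a deterministic ensemble repairs itself. Brenier maps make individual trajectories unstable and, for that reason, make the distribution of the ensemble stable.

The results have four limitations.

- They concern the torus and smooth positive transition densities.
- Errors are measured against the exact maps. We do not prove that a particular training procedure attains a given $\varepsilon$, and Prop. 2.7 does not address KR maps refitted to the ensemble.
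- Genericity is proved among $\ell^2$-valued sensors, not at a fixed observation dimension.
- The constants are not explicit and may depend badly on $n$.

## A. Preliminaries

### A.1 Brenier maps on the torus

For $p,q\in\mathcal D$, there is a unique map $\mathrm{id}+\nabla\varphi$ pushing $p$ to $q$ with $\varphi$ smooth and periodic and $I+\nabla^2\varphi\succ0$. It is $T_{p,q}$, and its inverse is $T_{q,p}$ [18]. In particular, any map of this form is the Brenier map from any density in $\mathcal D$ to the image of that density.

The potential solves $q(x+\nabla\varphi)\det(I+\nabla^2\varphi)=p$. The linearization in $\varphi$ is
$$\psi\mapsto\operatorname{div}\big(p\,(I+\nabla^2\varphi)^{-1}\nabla\psi\big),$$
which is an isomorphism between mean-zero Hölder spaces. By the implicit function theorem, for all $j$ and $r$, the map $(p,q)\mapsto T_{p,q}$ is locally of class $C^j$ from some $C^{r'}$ into $C^r$.

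We need one quantitative bound, obtained by Pogorelov's classical computation.

**Lemma A.1.** $\operatorname{Lip}(T_{p,q})\le\exp(C_nB)$, *where* $B=1+\|\log p\|_{C^2}+\|\log q\|_{C^2}$.

*Proof.* Put $V=-\log p$, $W=-\log q$ and $u=|x|^2/2+\varphi$. Then $\log\det\nabla^2u=W(\nabla u)-V$. Periodicity and $\varphi_{kk}\ge-1$ give $|\nabla\varphi|\le\sqrt n/2$.

Let $L=u^{ij}\partial_{ij}-\nabla W(\nabla u)\cdot\nabla$, where $(u^{ij})=(\nabla^2u)^{-1}$. Differentiating the equation gives $L\varphi_k=W_k-V_k$ and
$$Lu_{11}=u^{ia}u^{jb}u_{1ij}u_{1ab}+W_{ab}u_{a1}u_{b1}-V_{11}.$$

Maximize $\log u_{ee}+B|\nabla\varphi|^2$ over $x$ and unit vectors $e$. At the maximum, rotate coordinates so that $\nabla^2u$ is diagonal and $e=e_1$, and let $\Lambda=u_{11}$. The third-order term above is at least $\sum_iu^{ii}u_{11i}^2/\Lambda$. Hence $L\log u_{11}\ge-B\Lambda-B/\Lambda$. Also,
$$\tfrac12L|\nabla\varphi|^2=\nabla\varphi\cdot(\nabla W-\nabla V)+\operatorname{tr}\big(\nabla^2u+(\nabla^2u)^{-1}\big)-2n\ \ge\ \Lambda-2n-\tfrac{\sqrt n}2B.$$
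Since $L$ is nonpositive at a maximum, $\Lambda\le1+4n+\sqrt nB$. Finally, $u_{ee}\le\Lambda e^{nB/4}$ everywhere. ∎

**Uniform coordinates.** Let $S_p=T_{1,p}$ and $Z^i_t=S_{\pi_t}^{-1}(X_t^i)$. In these coordinates, the exact and inexact steps from $p$ to $q$ are
$$G(p,q)=S_q^{-1}T_{p,q}S_p,\qquad \widehat G=S_q^{-1}(\mathrm{id}+e)T_{p,q}S_p.$$
The exact step preserves volume. We write $G_t$ and $\widehat G_t$ for the compositions of the first $t$ steps.

Set $w(p)=\exp\big(C_n(1+\|\log p\|_{C^2})\big)$ with $C_n$ large. Whenever $\|e\|_{C^1}\le\varepsilon\le\frac12$, we have
$$\operatorname{Lip}(S_p^{\pm1})\le w(p),\qquad \operatorname{Lip}(T_{p,q}),\ \operatorname{Lip}(\widehat G^{\pm1})\le w(p)w(q),\qquad|\log\det D\widehat G|\le\varepsilon\log w(q). \tag{5}$$
The first bounds follow from Lemma A.1. The last holds because the determinant equals $q(x+e(x))\det(I+De(x))/q(x)$ at the corresponding point $x$.

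### A.2 The posterior as a Markov chain

The posterior is a Markov chain on $\mathcal D$ for the filtration of the observations and the auxiliary randomness. Write $\mathbb P_p,\mathbb E_p$ when $\pi_0=p$.

By (3), $\log\pi_1$ is, up to normalization, the sum of $\langle W_1,H\rangle$ and a function that is bounded in each $C^r$ uniformly in $p$. The Gaussian field $\langle W_1,H\rangle$ has a finite second moment in every Sobolev norm. By Fernique's theorem, $w(\pi_1)$ has moments of all orders, uniformly in $p$. The laws of $\pi_1$ also form a tight family in $\mathcal D$. The Markov property gives
$$\sup_p\mathbb E_p\prod_{t=1}^Lw(\pi_t)^k\le m_k^L,\qquad m_k:=\sup_p\mathbb E_pw(\pi_1)^k<\infty. \tag{6}$$
By Cauchy–Schwarz, for all $L$, $k$ and $\eta>0$, there is a compact set $\mathcal C\subset\mathcal D$ with
$$\sup_p\mathbb E_p\Big[\prod_{t=1}^Lw(\pi_t)^k;\ \pi_t\notin\mathcal C\text{ for some }1\le t\le L\Big]\le\eta. \tag{7}$$

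Both bounds are uniform along a convergent sequence of sensors. The law of $(\pi_1,\dots,\pi_L)$ is weakly continuous in $(p,H)$, as one sees by using the same noises in (3).

### A.3 Two cited results

**Harris' theorem** [19]. Suppose that a Markov kernel $P$ and a function $\mathcal V\ge0$ satisfy $P\mathcal V\le\frac12\mathcal V+K$. Suppose also that $P(z,\cdot)$ dominates a fixed nonzero measure for all $z\in\{\mathcal V\le R\}$, for some $R>4K$. Then $P$ has a unique invariant law, and $P^j(z,\cdot)$ is within $C\theta^j(1+\mathcal V(z))$ of it in total variation.

**Pseudodifferential calculus.** For mean-zero $\nu$, let $\|\nu\|_{-s}=\|(-\Delta)^{-s/2}\nu\|_{L^2}$. For $0<s\le\frac12$ and a smooth diffeomorphism $G$, define a self-adjoint operator $Q_G$ on mean-zero $L^2$ by
$$\langle Q_Gu,u\rangle=\|G_\#(-\Delta)^{s/2}u\|_{-s}^2.$$
By the change-of-variables theorem [20, §18.1], $Q_G$ is a classical pseudodifferential operator of order zero.

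The operator depends continuously, in operator norm, on $G\in C^\infty$. Indeed, writing $Gx-Gx'=\Xi(x,x')(x-x')$ near the diagonal gives an amplitude that depends continuously on $G$. If $G$ preserves volume, the principal symbol on unit covectors is $|DG(x)^{-\top}\xi|^{-2s}$.

On the norm closure of the classical operators of order zero, the distance to the compact operators equals the supremum of the absolute value of the principal symbol [21].

## B. Proofs of the theoretical results

In B.1–B.4, $n\ge2$ and $H$ is complete.

### B.1 Loops of Brenier maps

A *loop* is a finite sequence $(1,p_1,\dots,p_{k-1},1)$ in $\mathcal D$. Its *holonomy* is the composition of the successive Brenier maps, which preserves volume.

Consider smooth families of loops whose holonomies $G^s$ satisfy $G^0=\mathrm{id}$. Let $\mathfrak h$ be the set of the resulting vector fields $\partial_sG^s|_{s=0}$. Concatenation and reparametrization show that $\mathfrak h$ is a vector space.

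**Lemma B.1.** *The space $\mathfrak h$ is $C^\infty$-dense in the divergence-free vector fields.*

*Proof.* For smooth $f,g$ and small $s,r$, the maps $\alpha=\mathrm{id}+s\nabla f$ and $\beta=\mathrm{id}+r\nabla g$ are Brenier maps, and so are their inverses. Let $\kappa=\beta^{-1}\alpha^{-1}\beta\alpha$. Then $G^{s,r}=T_{\kappa_\#1,1}\circ\kappa$ is the holonomy of a loop, and both of its factors equal the identity when $sr=0$.

Thus $\partial_sG^{s,r}|_{s=0}\in\mathfrak h$ for each $r$, and $\partial_r\partial_sG^{s,r}|_{0,0}$ lies in the closure of $\mathfrak h$. This last field is divergence-free, and it equals $\pm[\nabla f,\nabla g]$ plus a gradient. Up to sign, it is therefore the divergence-free part of the bracket.

Complexify, and take $f=e^{2\pi ik\cdot x}$ and $g=e^{2\pi i(j-k)\cdot x}$. Then
$$[\nabla f,\nabla g]=(2\pi i)^3\,\big(k\cdot(j-k)\big)\,(j-2k)\,e^{2\pi ij\cdot x}.$$
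For fixed $j$, the scalar $k\cdot(j-k)$ vanishes for only finitely many $k$. The projections of the remaining vectors $j-2k$ onto $j^\perp$ span $j^\perp$, including when $j=0$. Hence the closure of $\mathfrak h$ contains every divergence-free trigonometric polynomial. ∎

### B.2 Minorization

Given $M$, split $\log p$, modulo constants, into a *low part* with Fourier modes $0<|k|\le M$ and a *high part* with the remaining modes.

**Lemma B.2.** *There is a measure $\gamma$ on $\mathcal D$ such that $\mathbb P_p(\pi_1\in\cdot)\ge\gamma$ for all $p$, with the following property. For every $M$, every ball $B$ of low parts and every nonempty open set $O$ of high parts, $\gamma$ dominates the product of Lebesgue measure on $B$ and a nonzero measure on $O$. In particular, $\gamma$ charges every nonempty open set.*

*Proof.* Let $\Gamma$ be the law of $W_1$, and let $\rho=\mathcal Ap$. The density of $Y_1$ with respect to $\Gamma$ is
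$$Z_\rho(y)=\int\rho\,e^{\langle y,H\rangle-|H|^2/2}.$$
Let $p_y\propto e^{\langle y,H\rangle-|H|^2/2}$. Let $\sigma$ vanish in the coordinates of $H_0$, and let its other coordinates be $\sigma_k=\lambda_k^{-1}\int\psi_k\log\rho$. Then $\langle\sigma,H\rangle=\log\rho-\int\log\rho$, so $\pi_1=p_{Y_1+\sigma}$.

By the Cameron–Martin formula, the density of $Y_1+\sigma$ is
$$Z_\rho(y-\sigma)\,e^{\langle y,\sigma\rangle-|\sigma|^2/2}\ \ge\ cZ_1(y)\exp\Big(-\sum_k\frac{\beta_k}{|\lambda_k|}|y_k|\Big)=:\chi(y).$$
The function $\chi$ does not depend on $p$. It is positive $\Gamma$-almost everywhere by completeness. Let $\gamma$ be the image of $\chi\Gamma$ under $y\mapsto p_y$.

Now fix all coordinates of $y$ except the $y_k$ with $|k|\le M$. This determines the high part of $\log p_y$. That part lies in $O$ with positive probability, because $\sum_{|k|>M}\lambda_ky_k\psi_k$ has full support among high parts.

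The low part is an invertible affine function of the free coordinates, and $\chi$ is continuous and positive in them. The density of the low part is therefore bounded below on $B$. Restricting the fixed coordinates to a suitable set of positive measure makes this bound uniform. ∎

Let $\mathcal M$ be one of the following connected manifolds:

- the set $\mathcal M_N$ of $N$-tuples of distinct points, with Lebesgue measure;
- $\mathbb T^n\times SL_n(\mathbb R)$, with Lebesgue times Haar measure and the action $G\cdot(x,A)=(Gx,DG(x)A)$.

Since $n\ge2$, divergence-free fields generate every tangent vector of $\mathcal M$ in both cases.

**Lemma B.3.** *For every compact $E\subset\mathcal M$, there are $k\ge1$, $c>0$ and an open set $U\subset\{w\le2w(1)\}$ containing $1$ such that*
$$\mathbb P_p\big((\pi_k,G_k\cdot z)\in\cdot\big)\ge c\,\gamma|_U\otimes\mathrm{vol}|_E\qquad\text{for all }p\in U,\ z\in E.$$

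*Proof.* Choose a connected, relatively compact open set $\Omega\supset E$. By Lemma B.1, finitely many fields of $\mathfrak h$ span the tangent space at every $z\in\overline\Omega$. Concatenate their families of loops. This gives a loop $(1,p_1^*,\dots,p^*_{l-1},1)$ with identity holonomy at which the map
$$(p_1,\dots,p_{l-1})\mapsto G(p_{l-1},p_l)\cdots G(p_0,p_1)\cdot z, \tag{8}$$
with $p_0=p_l=1$, has a surjective differential for every $z\in\overline\Omega$. For large $M$, surjectivity already holds when only the low parts vary.

Regard the high parts and the endpoints $p_0,p_l$ as parameters. The map (8) and its differential are continuous in these parameters and in $z$. Apply the inverse function theorem and use the compactness of $\overline\Omega$. For parameters near their base values, the image of Lebesgue measure on a fixed ball of low parts then dominates $c\,\mathrm{vol}$ on a ball $B(z,r)$. Here $c$ and $r$ are uniform.

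By Lemma B.2, there is therefore a neighborhood $U$ of $1$ such that
$$\mathbb P_p\big((\pi_l,G_l\cdot z)\in\cdot\big)\ge c\,\gamma|_U\otimes\mathrm{vol}|_{B(z,r)}\qquad(p\in U,\ z\in\overline\Omega).$$
Since $\Omega$ is connected, some iterate of the kernel $(r-\operatorname{dist}(z,z'))_+$ on $\Omega$ is bounded below on $E\times E$. Iterating the last inequality that many times proves the lemma. ∎

### B.3 Expansion

**Lemma B.4.** *For every sufficiently small $b>0$, there are $C$ and $\theta<1$ such that, for all $p$, $x$ and unit vectors $v$,*
$$\mathbb E_p\big[w(\pi_t)|DG_t(x)v|^{-b}\big]+\mathbb E_p\big[w(\pi_t)|DG_t(x)^{-\top}v|^{-b}\big]\le Cw(p)\theta^t.$$

*Proof.* Let $u$ be uniform on the unit sphere and $A\in SL_n(\mathbb R)$. Computing the volume of $\{|Ax|\le1\}$ in polar coordinates gives $\mathbb E|Au|^{-n}=1$. By Jensen's inequality,
$$\mathbb E|Au|^{-s}\le1\qquad(0<s<n), \tag{9}$$
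with strict inequality unless $A$ is orthogonal.

Let $B$ be distributed by normalized Haar measure on $\{B\in SL_n(\mathbb R):\|B\|\le2\}$. This law is invariant under rotations on both sides. For a unit vector $v$, the direction of $Bv$ is therefore uniform and independent of its length. Moreover, $\vartheta=\mathbb E|Bv|^{-s}<1$ does not depend on $v$.

Apply Lemma B.3 with $E=\mathbb T^n\times\{\|B\|\le2\}$, and cut time into blocks of length $l=k+1$. By Lemmas B.2 and B.3, we may realize each block by first tossing an independent coin with a fixed success probability $c$.

- On success, the first posterior of the block is drawn from normalized $\gamma|_U$. The Jacobian of the remaining $k$ steps is a fresh copy of $B$, independent of the final posterior and position.
- On failure, the block follows the residual kernel.

Later blocks depend only on the final posterior and position. Hence
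$$DG_t(x)=A_{J+1}B_JA_J\cdots B_1A_1,$$
where $J$ is binomial with parameters $\lfloor t/l\rfloor$ and $c$, and each $A_i$ lies in $SL_n(\mathbb R)$. Given $J$ and the $A_i$, the $B_i$ are independent copies of $B$.

Integrate over the $B_i$, using (9) for $A_2,\dots,A_{J+1}$. This gives
$$\mathbb E_p|DG_t(x)v|^{-s}\le\mathbb E_p\big[|A_1v|^{-s}\vartheta^J\big]\le C\theta^t\big(\mathbb E_p|A_1v|^{-2s}\big)^{1/2}.$$

If the first success occurs in block $i$, then (5) gives $|A_1v|^{-1}\le Cw(p)\prod_{j=1}^{il}w(\pi_j)^2$. For $8s\le1$, Cauchy–Schwarz, (6) and Jensen's inequality yield
$$\mathbb E_p|A_1v|^{-2s}\le Cw(p)^{2s}\sum_{i\ge1}(1-c)^{i/2}m_1^{4sil}.$$
The sum is finite for small $s$.

For $b\le s/2$, a further use of Cauchy–Schwarz and Jensen's inequality inserts the factor $w(\pi_t)$. The proof for the inverse transpose is the same, since $B^{-\top}$ is also invariant under rotations on both sides. ∎

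### B.4 Proof of Theorem 2.5

Fix $b\le1$ as in Lemma B.4.

**Step 1: Part (i).** Lemma B.4, Markov's inequality and the Borel–Cantelli lemma give $|DG_t(x)v|\ge e^{ct}$ for all large $t$, almost surely. Also, $w(\pi_t)\le t$ for all large $t$ by (6). Since $\Phi_t=S_{\pi_t}G_tS_{\pi_0}^{-1}$, part (i) follows.

**Step 2: Particles stay apart.** Let $\mathcal V(p,z,z')=w(p)|z-z'|^{-b}$, which is bounded away from zero. We claim that there are $L$, $K$ and $\varepsilon_0$ such that, for errors of $C^1$ size at most $\varepsilon_0$,
$$\mathbb E_p\,\mathcal V(\pi_L,\widehat G_Lz,\widehat G_Lz')\le\tfrac12\mathcal V(p,z,z')+K. \tag{10}$$

Write $z_t,z'_t$ for the two positions. By (5), $|z_1-z_1'|^{-b}\le w(\pi_1)\mathcal V(p,z,z')$. Choose $L$ so that $2C\theta^{L-1}m_2\le\frac14$, with $C$ and $\theta$ from Lemma B.4. By (5) and (7), we can then choose a compact set $\mathcal C$ such that paths leaving $\mathcal C$ at some time $1,\dots,L$ contribute at most $\frac14\mathcal V(p,z,z')$.

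On the remaining paths, the exact flow $G_{1,L}$ from time $1$ to time $L$ ranges over a compact family of diffeomorphisms. The inexact flow tends to it uniformly in $C^1$ as $\varepsilon_0\to0$. Hence, for small $r$ and $\varepsilon_0$, the condition $|z_1-z_1'|<r$ implies
$$|z_L-z_L'|\ge\tfrac12|DG_{1,L}(z_1)v|\,|z_1-z_1'|,$$
where $v$ is the direction of $z_1'-z_1$.

Apply Lemma B.4 conditionally at time $1$. This case contributes at most $2C\theta^{L-1}m_2\mathcal V\le\frac14\mathcal V$. The case $|z_1-z_1'|\ge r$ contributes at most a constant, by (5). This proves (10).

**Step 3: Part (ii).** For exact maps, $(\pi_t,Z^1_t,\dots,Z_t^N)$ is a Markov chain on $\mathcal D\times\mathcal M_N$. Let $\mathcal V_N$ be the average of $\mathcal V$ over all pairs. By (10), for every $j\ge1$ the $jL$-step kernel satisfies the drift condition for $\mathcal V_N$, with constant $2K$.

On $\{\mathcal V_N\le9K\}$, the weight $w(p)$ is bounded and the points are uniformly separated. If $w(\pi_1)\le2w(1)$, then after one step the configuration lies in a fixed compact set $E$, which we take to have positive volume. Lemmas B.2 and B.3 give a common minorization at some fixed time, and hence at all later times. Harris' theorem therefore applies for some $j$.

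By Lemma B.2 and Doeblin's theorem, the posterior chain has a unique invariant law $\mathfrak m$. Since exact steps preserve volume, $\mathfrak m\otimes\mathrm{Leb}^N$ is invariant for the joint chain. The distance to an invariant law is nonincreasing in time, so for all $t$,
$$\big\|\mathrm{Law}(\pi_t,Z_t^1,\dots,Z_t^N)-\mathfrak m\otimes\mathrm{Leb}^N\big\|_{TV}\le C_N\theta_N^t\,\mathcal V_N(\pi_0,Z_0). \tag{11}$$
Now $X^i_t=S_{\pi_t}(Z^i_t)$, and the law of $X_t$ given the observations is $\pi_t$. Part (ii) follows.

**Step 4: Part (iii).** For the inexact filter, iterate (10), using (5) and (6) between multiples of $L$. This gives
$$\mathbb E\,\mathcal V_N(\pi_t,Z_t)\le C+C\theta^t\mathcal E_0,$$
with constants independent of $N$.

Fix $j\le t$. Let $\tilde\pi^N_t$ be the ensemble obtained by using exact maps in the last $j$ steps. By (5) and (6), $d(\pi^N_t,\tilde\pi_t^N)\le\varepsilon C^j$.

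For an admissible $g$, put $\bar g(p,z)=g(S_pz)-p(g)$. Under $\mathfrak m\otimes\mathrm{Leb}^2$, the product $\bar g(p,z)\bar g(p,z')$ has mean zero, and $\bar g(p,z)^2$ has mean at most one. Expand the square and apply the two-particle case of (11), conditionally at time $t-j$:
$$\mathbb E|\tilde\pi^N_t(g)-\pi_t(g)|^2\le\frac1N+C\theta^j\,\mathbb E\,\mathcal V_N(\pi_{t-j},Z_{t-j}).$$
Therefore
$$d(\pi_t^N,\pi_t)\le N^{-1/2}+C\theta^{j/2}+C\theta^{t/2}\mathcal E_0^{1/2}+\varepsilon C^j.$$
Take $j=\min\big(t,\lfloor c'\log(1/\varepsilon)\rfloor\big)$ with $c'$ small. ∎

### B.5 Proof of Theorem 2.6

In Steps 1–3, $H$ is complete and $\nu$ has mean zero.

The bounds (5) control composition with one step on $L^2$ modulo constants and on $\dot H^1$. Duality and interpolation give, for an exact or inexact step from $p$ to $q$,
$$\|\widehat G_\#\nu\|_{-s}^2\le w(p)^{2s}w(q)^{2s+1}\|\nu\|^2_{-s}\qquad(0\le s\le1). \tag{12}$$

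**Step 1: Low frequencies.** By (11) with $N=2$,
$$\mathbb E_p\Big|\int\nu\,(\psi_k\circ G_t)\Big|^2\le Cw(p)\theta^t\iint\frac{|\nu(z)\nu(z')|}{|z-z'|^b}\,dz\,dz'\le Cw(p)\theta^t\|\nu\|^2_{L^2},$$
uniformly in $k$. Summing against $|k|^{-2n}$ gives
$$\mathbb E_p\|(G_t)_\#\nu\|_{-n}^2\le Cw(p)\theta^t\|\nu\|^2_{L^2}.$$
By (12) and (6), the same quantity is at most $w(p)^2C^t\|\nu\|_{-1}^2$.

Interpolate these two bounds for the linear map $\nu\mapsto(G_t)_\#\nu$. For small $s>0$, and with a new $\theta<1$,
$$\mathbb E_p\|(G_t)_\#\nu\|^2_{-n}\le Cw(p)^2\theta^t\|\nu\|_{-s}^2. \tag{13}$$
Fix such an $s\le\frac12$, small enough that Lemma B.4 also holds with exponent $2s$.

**Step 2: High frequencies.** Define the operator
$$\mathcal R_l(q)=\mathbb E_q[w(\pi_l)Q_{G_l}].$$
By (6), (12) and Appendix A.3, this integral converges in operator norm and is norm-continuous in $q$. By Lemma B.4, its principal symbol is at most $\eta w(q)$, where $\eta\to0$ as $l\to\infty$.

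A compact operator is a norm limit of operators involving only finitely many Fourier modes. Hence, uniformly for $q$ in any compact set $\mathcal C$,
$$\mathbb E_q\big[w(\pi_l)\|(G_l)_\#\nu\|^2_{-s}\big]\le2\eta w(q)\|\nu\|_{-s}^2+C_{\mathcal C,l}\|\nu\|_{-n}^2.$$

Precede these $l$ steps by one step from an arbitrary $p$, estimated by (12). Choose $l$ so that $2\eta m_3\le\frac14$. Then choose $\mathcal C$ by (7), so that the event $\pi_1\notin\mathcal C$ contributes at most $\frac14w(p)\|\nu\|_{-s}^2$. We obtain
$$\mathbb E_p\big[w(\pi_{l+1})\|(G_{l+1})_\#\nu\|_{-s}^2\big]\le\tfrac12w(p)\|\nu\|^2_{-s}+C\,\mathbb E_p\|(G_1)_\#\nu\|^2_{-n}.$$
Iterating this inequality and inserting (13) gives
$$\|\mathcal R_t(p)\|\le Cw(p)^2\theta^t\qquad\text{for all multiples $t$ of }l+1. \tag{14}$$

**Step 3: Openness.** We claim that there are $L$, $r$, $\varepsilon_0$ and a neighborhood of $H$ with the following property. For every sensor in that neighborhood, all errors of $C^r$ size at most $\varepsilon_0$, and all $p$, $x$, $\nu$ and unit $v$,
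$$\mathbb E_p\big[w(\pi_L)\|(\widehat G_L)_\#\nu\|^2_{-s}\big]\le\tfrac12w(p)\|\nu\|_{-s}^2,\qquad\mathbb E_p\big[w(\pi_L)|DG_L(x)v|^{-b}\big]\le\tfrac12w(p). \tag{15}$$

The moment $m_4$ is bounded on a neighborhood of $H$. Fix $\eta$ with $2\eta m_4\le\frac14$ there. Choose $L$ so that, for the sensor $H$ and $t=L-1$, the right side of (14) is at most $\eta w(p)^2$, and the bound of Lemma B.4 is at most $\eta w(p)$.

The space of sensors is metrizable. It is therefore enough to prove (15) for all large $j$, along any sequence $H_j\to H$ with errors satisfying $\|e_t\|_{C^j}\le1/j$.

The first step multiplies $\|\nu\|^2_{-s}$ by at most $w(p)w(\pi_1)^2$. By (7), there is a compact set $\mathcal C$, independent of $j$, such that the event $\pi_1\notin\mathcal C$ contributes at most $\frac14w(p)\|\nu\|^2_{-s}$.

For $\pi_1=q\in\mathcal C$, we use two limits, both uniform in $q$.

- The operator $\mathcal R_{L-1}(q)$ for $H_j$ converges in norm to the one for $H$. This follows from weak continuity of the path law, norm continuity of $G\mapsto Q_G$, and (6).
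- The expectation $\mathbb E_q\big[w(\pi_{L-1})\sup\|Q_{\widehat G_{L-1}}-Q_{G_{L-1}}\|\big]$ tends to zero, where the supremum is over all allowed errors. On compact sets of paths this is norm continuity, and the other paths are controlled by (7) and (12).

For large $j$, the event $\pi_1\in\mathcal C$ thus contributes at most $2\eta m_4w(p)\|\nu\|_{-s}^2$. This proves the first inequality in (15). The second follows in the same way, with $Q_G$ replaced by the continuous function $(x,v)\mapsto|DG(x)v|^{-b}$ and the operator norm by the supremum norm.

**Step 4: Consequences of (15).** Let $\mathcal O$ be the union of these open neighborhoods over all complete sensors. Iterating the second inequality in (15) gives part (i), as in Step 1 of B.4.

For part (ii), let $\mu_t$ be the density of $(S_{\pi_t}^{-1})_\#\nu_t$, and put
$$\alpha_t=\big(\mathbb E[w(\pi_t)\|\mu_t-1\|^2_{-s}]\big)^{1/2}.$$
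If $\widehat G$ is the inexact flow from $t$ to $t+L$, then
$$\mu_{t+L}-1=\widehat G_\#(\mu_t-1)+(\widehat G_\#1-1).$$
By (5), the last term is uniformly bounded by $\varepsilon\prod_{j=1}^Lw(\pi_{t+j})$. Hence (15) and (6) give $\alpha_{t+L}\le2^{-1/2}\alpha_t+C\varepsilon$. Using (12) at intermediate times,
$$\alpha_t\le Ce^{-ct}\|\nu_0\|_{L^2}+C\varepsilon.$$
For a $1$-Lipschitz function $g$, interpolation gives $\|g\circ S_{\pi_t}\|_{\dot H^s}\le Cw(\pi_t)^s$. Thus $\mathbb E\,\mathcal W_1(\nu_t,\pi_t)^2\le C\alpha_t^2$, which proves (ii).

**Step 5: Density.** Every sensor is the $C^\infty$ limit of its finite-dimensional truncations. Given a finite-dimensional $H_0$, append the coordinates $\lambda_k\psi_k$ with
$$\lambda_k=\delta\big(|k|^{n+1}\beta_k+e^{-|k|}\big).$$
The resulting sensor is smooth and complete, and it tends to $H_0$ as $\delta\to0$. Hence $\mathcal O$ is dense. Since $\mathcal O$ is open, it also contains all sufficiently long truncations of this sensor. ∎

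### B.6 Proof of Proposition 2.7

Part (i) holds because the maps $R_{\pi_t}^{-1}R_{\pi_{t-1}}$ telescope.

For (ii), let $\Psi_\tau$ be the flow of the field $(-\sin2\pi u_1,\dots,-\sin2\pi u_n)$. Choose a compact set $\mathcal C\subset\mathcal D$ with $\mathbb P_p(\pi_1\in\mathcal C)\ge\frac12$ for all $p$. Let $\zeta_t$ be independent fair signs, and define the errors by
$$\mathrm{id}+e_t=R_{\pi_t}^{-1}\Psi_{\tau_t}R_{\pi_t},\qquad\tau_t=\tau\zeta_t\mathbf 1_{\{\pi_t\in\mathcal C\}}.$$
For small $\tau>0$, we have $\|e_t\|_{C^r}\le\varepsilon$. Moreover,
$$R_{\pi_t}(X_t^i)=\Psi_{\Sigma_t}\big(R_{\pi_0}(X^i_0)\big),\qquad\Sigma_t=\tau_1+\dots+\tau_t.$$

Given the observations, $\Sigma_t/\tau$ is a simple random walk whose number of steps tends to infinity. Thus $|\Sigma_t|\to\infty$ in probability.

If no coordinate of $u$ equals $0$ or $\frac12$, then $\Psi_\tau(u)$ tends to $0$ as $\tau\to+\infty$, and to $(\frac12,\dots,\frac12)$ as $\tau\to-\infty$. Since the laws of $\pi_t$ are tight, the diameter of the ensemble tends to zero in probability.

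Consequently $|\pi_t^N(e^{2\pi ix_1})|\to1$ in probability. On the other hand, $|p(e^{2\pi ix_1})|\le1-c$ for all $p\in\mathcal C$. Testing against $(2\pi)^{-1}\cos2\pi x_1$ and $(2\pi)^{-1}\sin2\pi x_1$ gives the lower bound on $d$. ∎

### B.7 Proof of Proposition 2.8

Let $f_t=\log\mathcal A\pi_{t-1}$. Since $|H|$ is constant, the log-likelihood is $\ell_t=\delta\langle Y_t,H\rangle$ up to a constant.

We have $\mathcal A1=1$. Birkhoff's contraction theorem for positive kernels therefore gives $\operatorname{osc}\log\mathcal Ap\le\kappa\operatorname{osc}\log p$ for some $\kappa\in(0,1)$. Smoothness of $a$ gives $\|\log\mathcal Ap\|_{C^r}\le C_r\operatorname{osc}\log p$. Hence
$$\|f_t\|_{C^r}\le C_r\delta\xi_{t-1},\qquad\|\ell_t\|_{C^r}\le C_r\delta\xi_t,\qquad\xi_t:=1+\sum_{j=1}^t\kappa^{t-j}|Y_j|.$$
All moments of $\xi_t$ are bounded uniformly in $t$ and in $\delta\le1$.

The Jacobian $J_t$ of the conditioning map equals $I$ when $\ell_t=0$. By Appendix A.1, when $\delta\xi_t$ is small,
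$$J_t=I+\mathsf S_t+\mathsf B(f_t,\ell_t)+\mathsf C(\ell_t,\ell_t)+O(\delta^3\xi_t^3),\qquad\mathsf S_t=-\nabla^2\Delta^{-1}\ell_t.$$
Here $\mathsf B$ and $\mathsf C$ are bilinear, commute with translations, and take values in Hessians of periodic functions. For a unit vector $v$, it follows that
$$\log|J_tv|=v\cdot(\mathsf S_t+\mathsf B+\mathsf C)v+\tfrac12|\mathsf S_tv|^2-(v\cdot\mathsf S_tv)^2+O(\delta^3\xi_t^3). \tag{16}$$
When $\delta\xi_t$ is not small, (16) still holds, because Lemma A.1 bounds the absolute value of its left side by $C(1+\delta\xi_t)$.

Condition on the past observations and the particle's own noises. This fixes $f_t$, the propagated position and the current direction $v$. Under this conditioning, $Y_t$ has mean $O(\delta^2\xi_{t-1})$ and second-moment matrix $I+O(\delta^2)$. The terms of (16) that are linear in $\ell_t$ therefore have mean $O(\delta^3\xi_{t-1}^2)$.

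The mean of $\mathsf C(\ell_t,\ell_t)$ is $\delta^2\,\mathbb E\,\mathsf C(\langle W_1,H\rangle,\langle W_1,H\rangle)+O(\delta^4)$. The field $\langle W_1,H\rangle$ is stationary, so this expectation is constant in space. It is also the Hessian of a periodic function, so it vanishes.

With $\hat k=k/|k|$, the choice of the weights $c_k$ gives
$$\sum_kc_k^2(\hat k\cdot v)^2=n+2,\qquad\sum_kc_k^2(\hat k\cdot v)^4=2\sum_iv_i^4+\Big(3-2\sum_iv_i^4\Big)=3.$$
Up to $O(\delta^4)$, the conditional means of $|\mathsf S_tv|^2$ and $(v\cdot\mathsf S_tv)^2$ are thus $(n+2)\delta^2$ and $3\delta^2$. The conditional mean of (16) is therefore
$$\tfrac12(n-4)\delta^2+O(\delta^3\xi_{t-1}^3).$$

The increments (16) are bounded in $L^2$. By Jensen's inequality and the law of large numbers, the time averages of $\xi_t^3$ are almost surely eventually bounded by a constant. The strong law for martingales completes the proof. ∎
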